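# Learning Episode Lower Bounds for Estimating the Permutation Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The permutation complexity of a hypothesis set is estimated by running empirical risk minimization (ERM) on $m$ random permutations of the $n$ labels and averaging, which has error $O(1/\sqrt{nm})$. We prove that no black-box estimator has a better worst-case rate when $m$ is polynomial in $n$, each ERM call uses $O(n)$ examples, and each label occurs on a constant fraction of the data. The estimator may relabel and resample adaptively, and it sees every fitted hypothesis. The polynomial threshold is exact: with superpolynomially many calls, the rate can be improved. For ERM with arbitrary real weights, we prove the lower bound up to a factor $\sqrt{\ln(2m)}$.

## 1 Introduction

Fix a data set $D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ with distinct inputs and labels in $\{\pm1\}$. We call $D$ *$p$-balanced* if each label occurs at least $pn$ times. Identify a hypothesis with its vector of values on the inputs, so that a hypothesis set is a nonempty $\mathcal H\subseteq\{\pm1\}^n$. Let $Y$ be a uniformly random rearrangement of the labels. The *permutation complexity* of Magdon-Ismail (2010) is

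$$\mathcal P_{\mathcal H}=\mathbb E\,F_{\mathcal H}(Y),\qquad F_{\mathcal H}(y)=\frac1n\max_{h\in\mathcal H}\langle y,h\rangle .$$

That paper bounds the out-sample error using $\mathcal P_{\mathcal H}$, and shows that one sampled value $F_{\mathcal H}(Y)$ can replace $\mathcal P_{\mathcal H}$ at a cost of $O(\sqrt{\ln(1/\delta)/n})$. It recommends averaging several values, and it measures computation in *learning episodes*, which are ERM calls on $O(n)$ examples.

A transposition changes $F_{\mathcal H}$ by at most $4/n$. The martingale inequality for permutations (McDiarmid, 1989) therefore gives, for the average of $m$ independent values,

$$\mathbb P\big[\,|\text{average}-\mathcal P_{\mathcal H}|>\alpha\,\big]\le 2e^{-nm\alpha^2/8}.\tag{1}$$

Averaging looks wasteful. An episode returns a whole hypothesis, and only its score is kept. One could use the hypotheses as control variates, or let them guide the choice of later episodes. We ask how far (1) can be improved by any such method.

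An episode submits a list of data inputs, with any labels and with repetitions allowed.[1] If $w_i$ is the sum of the labels given to $\mathbf x_i$, then ERM maximizes $\langle w,h\rangle$. So an *episode of size at most $Wn$* is a query $w\in\mathbb Z^n$ with $\|w\|_1\le Wn$. An *ERM oracle* for $\mathcal H$ is a fixed map sending each query to a maximizer in $\mathcal H$.

An *estimator* is a randomized, adaptive procedure with unlimited computation. It knows $D$, accesses $\mathcal H$ only through an ERM oracle, and outputs a number $\widehat{\mathcal P}$.

**Theorem 1** *Fix integers $k,W\ge1$ and $p\in(0,\frac12]$. There are constants $C,n_0$ with the following property. Let $D$ be $p$-balanced with $n\ge n_0$, let $1\le m\le n^k$, and let $0<\alpha\le(\ln n)^{-3}$. For every estimator using $m$ episodes of size at most $Wn$, there are a set $\mathcal H$, closed under negation, and an ERM oracle for it, such that*

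$$\mathbb P\big[\,|\widehat{\mathcal P}-\mathcal P_{\mathcal H}|>\alpha\,\big]\ \ge\ \tfrac14\,e^{-Cnm\alpha^2}.$$

The probability is over the estimator's own randomness. In this setting, Theorem 1 and (1) show that the best worst-case error at confidence $1-\delta$ is

$$\Theta\left(\sqrt{\frac{\ln(1/\delta)}{nm}}\right)\qquad\text{whenever}\quad \ln 8\le\ln\frac1\delta\le\frac{nm}{(\ln n)^6}.$$

The difficulty is that $F_{\mathcal H}$ is Lipschitz, so its values cannot be chosen independently at the scale $1/\sqrt n$. In addition, each answer can reveal $n$ bits. We encode in $\mathcal H$ the free energy of a Gaussian spin glass. After the estimator has finished, we construct a direction in the space of Gaussian couplings along which $\mathcal P_{\mathcal H}$ changes while the free energy is almost constant near every query. The estimator cannot locate the couplings along that direction.

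The restriction to polynomial $m$ is necessary.

**Theorem 2** *For any $D$, any integer $0\le q\le n/2$ and any $m\ge n^2\binom nq$, there is an estimator using $2m$ episodes on random permutations which, for every $\mathcal H$, is unbiased and has variance at most $5/((q+1)nm)$.*

If $\ln m/\ln n\to\infty$, we can let $q\to\infty$, and the error is $o(1/\sqrt{nm})$. Our last result limits this gain. It also allows episodes of any size.

**Theorem 3** *Fix $p\in(0,\frac12]$. There are constants $c>0$ and $n_0$ with the following property. Let $D$ be $p$-balanced with $n\ge n_0$, and let $1\le m\le e^{cn}$. For every estimator making $m$ queries $w\in\mathbb R^n$, there are a set $\mathcal H$, closed under negation, and an ERM oracle for it, such that with probability at least $\frac14$,*

$$|\widehat{\mathcal P}-\mathcal P_{\mathcal H}|\ge\frac{c}{\sqrt{nm\ln(2m)}}.$$

**Resulting Rates.** For fixed $p$ and $W$, as $n\to\infty$, the best worst-case root mean squared error is as follows.

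| Number of episodes | Error |
|---|---|
| $m\le n^{O(1)}$ | $\Theta(1/\sqrt{nm})$ |
| $\ln m/\ln n\to\infty$ and $m\le e^{cn}$ | $o(1/\sqrt{nm})$ and $\Omega(1/\sqrt{nm\ln m})$ |
| $e^{\Omega(n)}\le m\le e^{cn}$ | $\Theta(1/(n\sqrt m))$ |

**Open Questions.** Does Theorem 1 hold for arbitrary real weights? What is the exact rate in the middle row of the table? The sets used for Theorem 1 have VC-dimension of order $n$. Can averaging be improved when the VC-dimension is much smaller?

### 1.1 Related Work

We know of no earlier lower bound of order $1/\sqrt{nm}$ for estimating the permutation or Rademacher complexity of a binary class from adaptive ERM calls.

(i) *Sampled complexities.* The closest work is Magdon-Ismail (2010). Sampling is also the standard way to evaluate the Rademacher complexity (Bartlett and Mendelson, 2002; Pellegrina *et al.*, 2020) and its permutational relative (Tolstikhin *et al.*, 2015). These works analyze particular sampling schemes.

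(ii) *Randomized integration.* Averaging is optimal for arbitrary bounded functions (Canetti *et al.*, 1995). However, an arbitrary function must be scaled to range $O(1/n)$ to be as smooth as $F_{\mathcal H}$, which leaves a bound of order only $1/(n\sqrt m)$. For smooth functions, the classical lower bounds use independent random bumps (Bakhvalov, 1959; Kunsch and Rudolf, 2019), and Theorem 3 adapts this idea. Theorem 2 combines learned control variates (see Krieg, 2019) with low-degree learning (Linial *et al.*, 1993).

(iii) *Informative oracles.* Richer answers can change a Monte Carlo rate. Estimating the trace of a positive semidefinite matrix to relative error $\varepsilon$ takes order $\varepsilon^{-2}$ quadratic-form values (Wimmer *et al.*, 2014), but only $O(\varepsilon^{-1})$ matrix-vector products (Meyer *et al.*, 2021). An ERM answer is, up to scale, a subgradient of $F_{\mathcal H}$, and Theorem 1 shows that it brings no such gain. For ERM-oracle lower bounds on other tasks, see Attias *et al.* (2026) and Okoroafor (2026).

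(iv) *Methods.* Our Gaussian polynomial is a multi-spin Hamiltonian in the sense of Derrida (1981). Comparing a density with two opposite shifts of itself is the device of Pfister (1981). The projection in Lemma 4 is related to the use of squared kernels in quadrature lower bounds (Vybíral, 2020).

## 2 Lower Bound on the Number of Episodes

We first prove Theorem 1. The positive constants $c,C$ depend only on $k,W,p$ and may change from line to line, and $n$ is sufficiently large. We write $|\cdot|$ for the Euclidean norm and $\#v$ for the number of $+1$ entries of $v$. Besides the standard inequalities of Hoeffding (1963), McDiarmid (1989) and Khintchine, we use the following tool.

**Lemma 1 (Brascamp and Lieb (1976))** *Let $\mu$ have density proportional to $e^{-E}$ on a convex body, where $E$ is smooth and $\nabla^2E\succeq\kappa I$ with $\kappa>0$. Then $\operatorname{Var}_\mu V\le\kappa^{-1}\mathbb E_\mu|\nabla V|^2$ for every smooth $V$.*

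### 2.1 A Random Hypothesis Set

Let $N=2\lfloor n/6\rfloor$, so that $n/4\le N\le n/3$. Split each vector in $\{\pm1\}^n$ into blocks $(a,z,v)$ of lengths $N$, $N$ and $n-2N$. Let $Y^{(1)}$ be the first block of $Y$. Set

$$r=k+1,\qquad L=r^24^r,\qquad \rho=\sqrt{\frac{p^r}{64L}},\qquad \eta=\frac{p}{300W},$$

$$d=\frac{800W}{p},\qquad R=n^{k+1},\qquad s=(\ln n)^{-2}.$$

**The free energy.** Define $J:\mathbb R^N\to\mathbb R^{N/2}$ by $(Ju)_i=(u_{2i-1}-u_{2i})/\sqrt2$. For a square matrix $A$ acting on $(\mathbb R^{N/2})^{\otimes r}$, let

$$\phi(u)=\big(Ju/\sqrt N\big)^{\otimes r},\qquad Q_A(u)=\langle\phi(u),A\phi(u)\rangle .$$

Let $\|A\|$ be the supremum of $|\langle e_1\otimes\dots\otimes e_r,\,A(e_{r+1}\otimes\dots\otimes e_{2r})\rangle|$ over unit vectors $e_i$. This norm is at most the operator norm.

On $K=[-2,2]^N$ we have $|Ju|\le2\sqrt N$. The product rule then gives, on $K$,

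$$|\phi(u)-\phi(u')|^2\le\frac{L|u-u'|^2}{N},\quad |Q_A|\le L\|A\|,\quad|\nabla Q_A|\le\frac{L\|A\|}{\sqrt N},\quad\|\nabla^2Q_A\|_{\rm op}\le\frac{L\|A\|}{N}.\tag{2}$$

Call $A$ *admissible* if $\|A\|\le\rho N/L$.

For $a\in\{\pm1\}^N$, let $\nu_a$ be the probability measure on $K$ with density proportional to $e^{-N|u-a|^2/2}$. Define

$$f_A(a)=\frac1N\ln\int e^{NQ_A}\,d\nu_a,\qquad d\mu_{A,a}=e^{N(Q_A-f_A(a))}\,d\nu_a .$$

Since $Q_A$ is even, $f_A(-a)=f_A(a)$. All the $\nu_a$ have the same normalizing constant, and flipping one entry of $a$ changes $|u-a|^2/2$ by at most 4 on $K$. Hence a flip changes $f_A$ by at most 4. If $A$ is admissible, then $|f_A|\le N$.

Now put

$$g_A(a)=pN/3+\eta\big(f_A(a)+5\,\#a\big).$$

Changing an entry of $a$ from $-1$ to $+1$ raises $g_A$ by an amount in $[\eta,9\eta]$.

**Random thresholds.** Let $\operatorname{sig}(t)=1/(1+e^{-t})$. Define $\psi(t)=\operatorname{sig}(t/s)$ for $|t|<\frac18$, with $\psi(t)=0$ for $t\le-\frac18$ and $\psi(t)=1$ for $t\ge\frac18$. Then

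$$|\psi(t)-\operatorname{sig}(t/s)|\le\zeta:=n^{-(\ln n)/8}.\tag{3}$$

A *cell* is a pair $(a,\lambda)\in\{\pm1\}^N\times R^{-1}\mathbb Z$. Given $A$, declare each cell *open*, independently, with probability $\psi(g_A(a)-\lambda)$. Let $T(a)$ be the largest $\lambda$ for which $(a,\lambda)$ is open.

We always have $|T-g_A|\le\frac14$. Consequently $T$ is 1-Lipschitz in Hamming distance, and for admissible $A$,

$$pN/4\le T\le pN/2-2.\tag{4}$$

**The hypotheses.** The block $z$ is used to remove rounding effects. For each $j\le N/2$, list the antipodal pairs $\{z,-z\}$ with $\#z=j$, and assign to them the values $0,\frac1R,\dots,\frac{R-1}R$ cyclically. This defines a function $U(z)=U(-z)$. Let

$$\mathcal H_+=\{(a,z,v):\ \#v\le T(a)+U(z)\},\qquad \mathcal H=\mathcal H_+\cup(-\mathcal H_+).$$

**Lemma 2** *There is a number $\Phi_0$, not depending on $A$, such that*

$$\Phi(A)=\Phi_0+\frac{2\eta}{n}\,\mathbb E f_A(Y^{(1)})$$

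*has the following property. For every admissible $A$, with probability at least $1-\exp(-n^{k+2})$ over the cells, $|\mathcal P_{\mathcal H}-\Phi(A)|\le1/R$.*

**Proof:** Call $y=(a,z,v)$ *typical* if each block has at least $pN/2$ entries of each sign. By Hoeffding's inequality for sampling without replacement, $Y$ is typical with probability at least $1-e^{-cn}$. Each block of a typical vector has at least $2^{pN/2}$ rearrangements. In particular, $\mathbb P[Y^{(1)}=a]\le e^{-cn}$ for every $a$.

The integer-valued function $\lfloor T(a)+U(z)\rfloor$ is 1-Lipschitz in $(a,z)$. So the Hamming distance from $y$ to $\mathcal H_+$ is at least $\#v-\lfloor T(a)+U(z)\rfloor$. For typical $y$, (4) shows that this distance is attained by changing $v$ alone. Applying the same argument to $-y$, we get for typical $y$

$$F_{\mathcal H}(y)=1+\frac2n\lfloor S(y)+U(z)\rfloor,\qquad S(y)=\max\{T(a)-\#v,\ T(-a)-\#(-v)\}.$$

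Here $S(y)\in R^{-1}\mathbb Z$ does not depend on $z$, and $|S|\le n$. Given typical values of $a$, $v$ and $\#z$, the law of $U(z)$ is within $e^{-cn}$ of uniform in total variation. Since $\frac1R\sum_{j=0}^{R-1}\lfloor S+j/R\rfloor=S$,

$$\mathcal P_{\mathcal H}=1+\frac2n\,\mathbb E_YS(Y)+O(e^{-cn}).$$

The law of $T(a)$ depends only on $g_A(a)$. It is stochastically increasing in $g_A(a)$, and it shifts by $1/R$ when $g_A(a)$ does. Also, $g_A(\pm a)=g_0(\pm a)+\eta f_A(a)$. Hence the mean of $S(y)$ over the cells equals its mean at $A=0$ plus $\eta f_A(a)$, up to an error of $1/R$. Let $\Phi_0$ be the mean of $1+\frac2n\mathbb E_YS(Y)$ at $A=0$.

Finally, $\mathbb E_YS(Y)$ is a function of the independent variables $T(a)$. Changing $T(a)$ moves it by at most $\frac12\mathbb P[Y^{(1)}=\pm a]$, and the squares of these numbers sum to at most $e^{-cn}$. By McDiarmid's inequality, it is within $1/R$ of its mean except with probability at most $2\exp(-2e^{cn}/R^2)$. The total error is at most $4/(nR)+O(e^{-cn})\le1/R$. ∎

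### 2.2 Bounding What the Episodes Reveal

The *center* of a query $w$ is the sign vector $\bar a$ of its first block, with $\operatorname{sign}(0)=+1$. We first show that ERM only needs to search near the center.

**Lemma 3** *Let $A$ be admissible, and let $w\in\mathbb Z^n$ satisfy $\|w\|_1\le Wn$. Some maximizer of $\langle w,h\rangle$ over $\mathcal H_+$ has its first block within Hamming distance $d$ of $\bar a$.*

**Proof:** Take any maximizer $(a,z,v)$. Suppose that $a$ differs from $\bar a$ in $i$ positions of nonzero weight and $j$ positions of zero weight. In the latter positions $a$ equals $-1$, so

$$T(a)-T(\bar a)\le9\eta i-\eta j+\tfrac12 .$$

Replacing $a$ by $\bar a$ raises the objective by at least $2i$. If $j\ge9i+1/(2\eta)$, the new vector is in $\mathcal H_+$, and we are done.

In any case, membership can be restored by changing at most $9\eta i+2$ entries of $v$ from $+1$ to $-1$. Before each change, $v$ has at least $pN/4\ge pn/16$ positive entries, by (4). One of them has weight at most $16W/p$ in absolute value, and we change that one. The total loss is at most

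$$\frac{32W}{p}(9\eta i+2)\le i+\frac{64W}{p}.$$

So we are also done if $i\ge64W/p$. In the remaining case, $i+j\le10i+1/(2\eta)\le d$. ∎

We now specify the oracle. A *scan* for $w$ considers the cells $(a,\lambda)$ with $0\le\lambda\le n$ and $a$ within distance $d$ of the center. To each such cell it attaches a vector $(a,z,v)$ maximizing $\langle w,\cdot\rangle$ subject to $\#v\le\lambda+U(z)$. It inspects the cells in decreasing order of this maximum, and returns the vector attached to the first open cell. All ties are broken by fixed rules. If no cell is open, which requires $A$ to be inadmissible, the scan returns a fixed vector.

The oracle scans for $w$ and for $-w$, negates the second result, and returns the better of the two vectors. For admissible $A$, Lemma 3 shows that this is an exact ERM oracle for $\mathcal H$.

Thus $m$ episodes require $M=2m$ scans. Together these inspect at most $n^C$ cells, of which at most $M$ are open.

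#### 2.2.1 A Direction That Is Flat Near the Queries

For admissible $A$, the function $\Psi(u)=|u-a|^2/2-Q_A(u)$ satisfies $\nabla^2\Psi\succeq\frac12I$ on $K$, and $\mu_{A,a}$ has density proportional to $e^{-N\Psi}$. Let $u_{A,a}$ be the minimizer of $\Psi$ on $K$. First-order optimality and strong convexity give

$$\langle\nabla\Psi(u),\,u-u_{A,a}\rangle\ge\tfrac12|u-u_{A,a}|^2\qquad(u\in K).\tag{5}$$

We record two consequences. First, if $u_0$ minimizes another smooth function $\Psi_0$ on $K$, then $\langle\nabla\Psi_0(u_0),u_0-u_{A,a}\rangle\le0$. Subtracting this from (5) at $u=u_0$ yields

$$|u_0-u_{A,a}|\le2\,|\nabla(\Psi-\Psi_0)(u_0)|.\tag{6}$$

Second, let $I_j=\mathbb E_{\mu_{A,a}}|u-u_{A,a}|^{2j}$. The vector field $|u-u_{A,a}|^{2j}(u-u_{A,a})e^{-N\Psi(u)}$ has nonnegative outward flux through $\partial K$. The divergence theorem and (5) give $(N+2j)I_j\ge\frac N2I_{j+1}$. Thus $I_1\le2$ and $I_N\le6^N$, so

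$$\mathbb E_{\mu_{A,a}}|u-u_{A,a}|^2\le2,\qquad\mu_{A,a}\{|u-u_{A,a}|>3\}\le(2/3)^N.\tag{7}$$

**Lemma 4** *Suppose $\|A\|\le\rho N/(2L)$ and $M\le2n^k$. For $j\le M$, let $a_j\in\{\pm1\}^N$ and $u_j\in K$ satisfy $|u_j-u_{A,a_j}|\le3$. Let $\Pi$ be the orthogonal projection onto the span of $\phi(u_1),\dots,\phi(u_M)$, and put*

$$A_t=A+t(I-\Pi),\qquad |t|\le\rho N/(2L).$$

*Then $A_t$ is admissible and $Q_{A_t}(u_j)=Q_A(u_j)$. Moreover:*

*(i) If $a$ is within Hamming distance $d$ of some $a_j$, then $|\partial_tf_{A_t}(a)|\le C/N$ and $|\partial_t^2f_{A_t}(a)|\le C/N^2$.*

*(ii) $\partial_t\,\mathbb Ef_{A_t}(Y^{(1)})\ge p^r/4$.*

**Proof:** Admissibility follows from $\|I-\Pi\|\le1$. Let

$$V(u)=Q_{I-\Pi}(u)=|(I-\Pi)\phi(u)|^2.$$

Then $Q_{A_t}=Q_A+tV$ and $V(u_j)=0$. Writing $\mu=\mu_{A_t,a}$, differentiation and Lemma 1 give

$$\partial_tf_{A_t}(a)=\mathbb E_\mu V,\qquad 0\le\partial_t^2f_{A_t}(a)=N\operatorname{Var}_\mu V\le2\,\mathbb E_\mu|\nabla V|^2.\tag{8}$$

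(i) Since $V\ge0$ on all of $\mathbb R^N$, we have $\nabla V(u_j)=0$. The Hessian bound in (2) gives

$$V(u)\le L|u-u_j|^2/N,\qquad|\nabla V(u)|\le L|u-u_j|/N\qquad(u\in K).$$

The functions $\Psi$ for $(A_t,a)$ and $(A,a_j)$ differ by $-tV(u)-\langle u,a-a_j\rangle$. By (6),

$$|u_{A_t,a}-u_{A,a_j}|\le2\big(3L|t|/N+2\sqrt d\big)\le C.$$

Together with (7), this gives $\mathbb E_\mu|u-u_j|^2\le C$. Substitution in (8) proves (i).

(ii) Applying (6) with $\Psi_0=|u-a|^2/2$ gives $|u_{A_t,a}-a|\le2\rho\sqrt N$ for every $a$. Hence $\mathbb E_\mu|u-a|^2\le8\rho^2N+4$. By (2), $V(a)\le2V(u)+2L|u-a|^2/N$, and therefore

$$\mathbb E_\mu V\ge\tfrac12V(a)-p^r/8-4L/N.\tag{9}$$

Now let $a,a'$ be independent copies of $Y^{(1)}$. Two given entries of $Y$ differ with probability at least $2p(1-p)\ge p$. So $\mathbb E|Ja|^2\ge pN$, and Jensen's inequality gives $\mathbb E|\phi(a)|^2\ge p^r$.

Swapping $a_{2i-1}$ and $a_{2i}$ preserves the law of $a$ and negates only the $i$th entry of $Ja$. We may therefore insert independent fair signs in the $N/2$ terms of $\langle Ja,Ja'\rangle$, each of which is at most 2 in absolute value. Khintchine's inequality gives $\mathbb E\langle Ja,Ja'\rangle^{2r}\le CN^r$. By Cauchy–Schwarz in the Frobenius norm,

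$$\mathbb E|\Pi\phi(a)|^2=\big\langle\Pi,\ \mathbb E\,\phi(a)\phi(a)^{\top}\big\rangle\le\sqrt{M\,\mathbb E\langle\phi(a),\phi(a')\rangle^2}\le C\sqrt{M/N^{r}}=o(1).$$

Thus $\mathbb EV(a)\ge p^r-o(1)$. Averaging (9) proves (ii). ∎

#### 2.2.2 Proof of Theorem 1

**The prior.** Let $A=G+\theta I$, where $\theta$ and all entries of $G$ are independent centered Gaussians of variance $\sigma^2=c_0^2N$.

The unit sphere of $\mathbb R^{N/2}$ has a $\frac1{4r}$-net of size at most $(12r)^{N/2}$. Restricting the $2r$ vectors in the definition of $\|G\|$ to this net loses at most a factor of 2. A Gaussian union bound thus gives $\|A\|\le C_r\sigma\sqrt N$ with probability $1-o(1)$, where $C_r$ depends only on $r$. Fix the constant $c_0$ so that this bound is at most $\rho N/(2L)$.

**The joint density.** Fix the estimator's random seed. We may assume that it uses exactly $m$ episodes. The estimator and the scans then form a finite decision tree over the states of the cells, and this tree does not depend on $A$. Let $\tau$ be the leaf reached, viewed as a list of distinct inspected cells and their states. It determines $\widehat{\mathcal P}$ and the centers $a_1,\dots,a_M$ of the scans.

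After the run, draw $u_j\sim\mu_{A,a_j}$ independently, and write $\mathbf u=(u_1,\dots,u_M)$. These points are used only in the analysis.

For a cell $\xi=(a,\lambda)$ in $\tau$, put $\psi_\xi=\psi(g_A(a)-\lambda)$. Let $\ell_\xi=\psi_\xi$ if $\xi$ is open, and $\ell_\xi=1-\psi_\xi$ otherwise. The joint density of $(G,\theta,\tau,\mathbf u)$ is

$$\Lambda=\gamma(G,\theta)\ \prod_{j=1}^Me^{N(Q_A(u_j)-f_A(a_j))}\ \prod_{\xi\in\tau}\ell_\xi ,\tag{10}$$

where $\gamma$ is the Gaussian density. The reference measure is Lebesgue measure in $(G,\theta)$, counting measure in $\tau$, and $\bigotimes_j\nu_{a_j}$ in $\mathbf u$.

With $\Pi=\Pi(\mathbf u)$ as in Lemma 4, define

$$\Gamma_t(G,\theta,\tau,\mathbf u)=(G-t\Pi,\ \theta+t,\ \tau,\ \mathbf u).$$

For fixed $(\tau,\mathbf u)$ this is a translation, so $\Gamma_t$ is a bijection preserving the reference measure. It replaces $A$ by $A_t$ and leaves $\widehat{\mathcal P}$ unchanged.

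Let $\mathcal G$ be the event that

$$\|A\|\le\frac{\rho N}{2L},\qquad\max_j|u_j-u_{A,a_j}|\le3,\qquad\sum_{\xi\in\tau}\psi_\xi\le10M,\qquad\min_{\xi\in\tau}\ell_\xi\ge\sqrt\zeta .$$

The first two conditions hold with probability $1-o(1)$, by the choice of $c_0$ and by (7). Given $A$ and the past, a newly inspected cell is open with probability $\psi_\xi$. So $\mathbb E\sum_{\xi\in\tau}\psi_\xi$ is the expected number of open cells found, which is at most $M$. The third condition therefore fails with probability at most $\frac1{10}$. The fourth fails with probability at most $n^C\sqrt\zeta=o(1)$. Hence $\mathbb P[\mathcal G]\ge\frac45$.

**Lemma 5** *On $\mathcal G$, for $0\le\varepsilon\le n(\ln n)^{-5/2}$,*

$$\Lambda\circ\Gamma_\varepsilon+\Lambda\circ\Gamma_{-\varepsilon}\ \ge\ e^{-Cm\varepsilon^2/n}\,\Lambda .$$

**Proof:** Fix a point of $\mathcal G$ and let $|t|\le\varepsilon$, so that Lemma 4 applies. For $\xi=(a,\lambda)\in\tau$, put $\kappa_\xi(t)=(g_{A_t}(a)-\lambda)/s$. Every inspected cell is within distance $d$ of a center. By Lemma 4(i),

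$$|\kappa_\xi'|\le\frac{C}{sN},\qquad|\kappa_\xi''|\le\frac{C}{sN^2},\qquad|\kappa_\xi(t)-\kappa_\xi(0)|\le1 .$$

Let $\tilde\ell_\xi(t)$ equal $\operatorname{sig}(\kappa_\xi(t))$ for an open cell and $\operatorname{sig}(-\kappa_\xi(t))$ for a closed one. Let $\tilde\Lambda(t)$ be $\Lambda\circ\Gamma_t$ with each $\ell_\xi$ replaced by $\tilde\ell_\xi(t)$.

The function $\ln\operatorname{sig}$ is 1-Lipschitz, so (3) gives $\tilde\ell_\xi(t)\ge(\sqrt\zeta-\zeta)/e\ge\sqrt\zeta/4$. Using (3) again, each replacement has relative error at most $4\sqrt\zeta$. There are at most $n^C$ factors, and so $\Lambda\circ\Gamma_t=(1+o(1))\tilde\Lambda(t)$ uniformly.

We bound $(\ln\tilde\Lambda)''$ from below, following the factors in (10).

- The Gaussian density contributes $-(\operatorname{rank}\Pi+1)/\sigma^2\ge-CM/N$.
- Each $Q_{A_t}(u_j)$ is constant in $t$. The points $u_j$ therefore contribute $-N\sum_j\partial_t^2f_{A_t}(a_j)\ge-CM/N$.
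- An open cell contributes at least $-(|\kappa_\xi'|^2+|\kappa_\xi''|)\ge-C/(sN)^2$. There are at most $M$ open cells.
- A closed cell contributes at least $-\operatorname{sig}(\kappa_\xi(t))\,C/(sN)^2$. On $\mathcal G$, we have $\sum_\xi\operatorname{sig}(\kappa_\xi(t))\le e(10M+n^C\zeta)\le CM$.

Since $(sN)^2\ge N$, the total is at least $-Cm/n$. The arithmetic–geometric mean inequality gives

$$\tilde\Lambda(\varepsilon)+\tilde\Lambda(-\varepsilon)\ge2\sqrt{\tilde\Lambda(\varepsilon)\tilde\Lambda(-\varepsilon)}\ge2e^{-Cm\varepsilon^2/n}\tilde\Lambda(0).$$

The factor 2 absorbs the relative error $o(1)$. ∎

To finish, put $\alpha'=\max\{\alpha,1/R\}$ and $\varepsilon=10n\alpha'/(\eta p^r)$. This is in the range of Lemma 5 for large $n$. On $\mathcal G$, Lemma 4(ii) gives

$$|\Phi(A_{\pm\varepsilon})-\Phi(A)|\ge5\alpha'.$$

Let $\mathcal F$ be the event that $A$ is admissible and $|\widehat{\mathcal P}-\Phi(A)|>2\alpha'$. Both $\Gamma_\varepsilon$ and $\Gamma_{-\varepsilon}$ map $\mathcal G\setminus\mathcal F$ into $\mathcal F$. Integrating Lemma 5 over $\mathcal G\setminus\mathcal F$, we obtain

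$$2\,\mathbb P[\mathcal F]\ge e^{-Cnm\alpha'^2}\big(\tfrac45-\mathbb P[\mathcal F]\big),\qquad\text{so}\qquad\mathbb P[\mathcal F]\ge\tfrac4{15}e^{-Cnm\alpha'^2}.$$

We have $nm\alpha'^2\le nm\alpha^2+o(1)$ and $nm\alpha^2\le n^{k+1}$. By Lemma 2,

$$\mathbb P\big[A\text{ is admissible and }|\widehat{\mathcal P}-\mathcal P_{\mathcal H}|>\alpha\big]\ge\mathbb P[\mathcal F]-\exp(-n^{k+2})\ge\tfrac14e^{-Cnm\alpha^2}.$$

This holds for every seed, and hence on average over the seed. So some admissible $A$ and some states of the cells give at least this failure probability over the seed alone. They define the required $\mathcal H$ and its oracle. ∎

**Commentary.** (i) We used three facts about $Y$: it is exchangeable, two given entries differ with probability at least $p$, and it is typical with probability at least $1-e^{-cn}$. Theorem 1 therefore also holds for the bootstrap and Rademacher complexities. (ii) The function $\frac n2F_{\mathcal H}$ is 1-Lipschitz, and one episode evaluates it. The Rademacher case thus shows that estimating the mean of a 1-Lipschitz function on the Hamming cube from $m\le n^k$ adaptive evaluations has worst-case error $\Omega(\sqrt{n/m})$. (iii) We have not optimized the constants, and the threshold $n_0$ given by the proof is very large.

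### 2.3 More Episodes and Arbitrary Weights

**Proof of Theorem 2:** Let $\Omega$ be the set of rearrangements of the labels, with the uniform measure, and let $n_-\le n/2$ be the size of the smaller label class. Join two elements if they differ by one swap. This Johnson graph has degree at most $n^2/4$. Its Laplacian $\Delta$ has eigenvalues $j(n+1-j)$, for $0\le j\le n_-$, with multiplicities $\binom nj-\binom n{j-1}$ (Brouwer *et al.*, 1989, Section 9.1).

For $F=F_{\mathcal H}$,

$$\langle F,\Delta F\rangle=\frac12\,\mathbb E\sum_{y\sim Y}(F(Y)-F(y))^2\le\frac12\cdot\frac{n^2}4\cdot\frac{16}{n^2}=2.$$

Let $F_q$ be the projection of $F$ onto the eigenspaces with $j\le q$. All other eigenvalues are at least $(q+1)n/2$, so $\|F-F_q\|_2^2\le4/((q+1)n)$.

These eigenspaces have an orthonormal basis $\{\chi_i\}$ with at most $\binom nq$ elements. Use $m$ independent permutations to estimate each coefficient $\mathbb E[F\chi_i]$ by its sample mean, and let $\widehat F$ be the resulting expansion. Since $|F|\le1$, each estimate has variance at most $1/m$. Thus

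$$\mathbb E\|F-\widehat F\|_2^2\le\frac4{(q+1)n}+\frac1m\binom nq\le\frac5{(q+1)n}.$$

With $m$ fresh permutations $Y_1,\dots,Y_m$, output

$$\widehat{\mathcal P}=\mathbb E_Y\widehat F(Y)+\frac1m\sum_{j=1}^m\big(F(Y_j)-\widehat F(Y_j)\big).$$

Given $\widehat F$, this is unbiased and has variance at most $\|F-\widehat F\|_2^2/m$. ∎

**Proof of Theorem 3:** Let $b$ be the least even integer with $(1-p/2)^b\le p^2/(10^4m)$. Then $b\le C\ln(2m)$, and $b\le pn/2$ if $c$ is small enough. Form $B=\lfloor n/b\rfloor$ disjoint blocks of $b$ coordinates.

Given any $b-1$ or fewer entries of $Y$, a further entry takes each sign with probability at least $p/2$. Consequently, each pattern on a block has probability at most $(1-p/2)^b$, and the product of the entries in a block is $-1$ with probability at least $p/2$.

Let $\beta=1/(12\sqrt{mB})$. We define two distributions of hypothesis sets. In each block, allow every pattern with product $+1$. Allow each antipodal pair with product $-1$ independently, with probability $\frac12+\beta$ in the first distribution and $\frac12-\beta$ in the second. Let $\mathcal H$ consist of the vectors whose blocks are all allowed. It is closed under negation.

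ERM can be performed block by block. Return the sign pattern of $w$ if it is allowed, and otherwise flip an entry of least absolute weight. So $m$ queries inspect at most $mB$ coins. Each coin contributes at most $16\beta^2$ to the Kullback–Leibler divergence between the two transcript laws. By the chain rule and Pinsker's inequality, their total variation distance is at most $\sqrt{1/18}<\frac14$.

On the other hand,

$$\mathcal P_{\mathcal H}=1-\frac2n\sum_{j=1}^B\mathbb P_Y[\text{block }j\text{ of }Y\text{ is not allowed}].$$

Put $\alpha=pB\beta/(2n)$. The two means of $\mathcal P_{\mathcal H}$ differ by at least $4\alpha$. Hence, under one of the distributions, $\widehat{\mathcal P}$ is at least $2\alpha$ from the corresponding mean with probability at least $\frac38$.

Under either distribution,

$$\operatorname{Var}\mathcal P_{\mathcal H}\le\frac{2B}{n^2}(1-p/2)^b\le\frac{\alpha^2}8.$$

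By Chebyshev's inequality, $\mathcal P_{\mathcal H}$ is within $\alpha$ of its mean with probability at least $\frac78$. So some $\mathcal H$ gives $|\widehat{\mathcal P}-\mathcal P_{\mathcal H}|\ge\alpha$ with probability at least $\frac14$. Finally, $\alpha=\frac p{24n}\sqrt{B/m}\ge c/\sqrt{nm\ln(2m)}$. ∎

## Footnotes

[1] Allowing inputs outside $D$ does not affect the lower bounds. Extend each hypothesis by setting $h(\mathbf x)=h(\mathbf x_1)$ at every such input.
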